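# A note on the optimal learning rates of kernel classifiers with nonlinear soft margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

Evgeniou and Pontil bounded the $V_\gamma$ dimension of the loss $(1-yf(\mathbf x))_+^\sigma$ on a ball of a Reproducing Kernel Hilbert Space. For $0<\sigma<1$ this leads to the rate $m^{-\sigma/2}$ from $m$ examples. We show that this rate is exact for the machine that minimizes the empirical error, but that the machine is suboptimal by a power of $m$. The best distribution independent rate for the same problem is, up to constants,
$$m^{-\sigma}+\left(\frac{(\log m)^{\sigma/2}}{m}\right)^{1/(3-\sigma)}.$$
When the norm constraint is replaced by a penalty, the machine has rate $m^{-\min(\sigma,1/2)}$ and the best rate is $m^{-1/2}$.

## 1 Introduction

Cortes and Vapnik [11] proposed a small power $\sigma$ of the slack variables as a substitute for the number of training errors. Evgeniou and Pontil [12] studied the resulting kernel machines through uniform convergence. We ask a different question: *how many examples are needed to minimize this loss, and do these machines use that many?*

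Fix $0<\sigma<1$. We consider the two machines of [12]:
$$\min_{\|f\|\le A}\ \frac1m\sum_{i=1}^m V(1-y_if(\mathbf x_i)),\tag{1}$$
$$\min_{f}\ \frac1m\sum_{i=1}^m V(1-y_if(\mathbf x_i))+\lambda\|f\|^2.\tag{2}$$
Our notation is as follows.

- $V(x)=\max(x,0)^\sigma$. It satisfies $|V(x)-V(x')|\le|x-x'|^\sigma$.
- $f$ belongs to a separable RKHS $\mathcal H$ whose kernel satisfies $K(\mathbf x,\mathbf x)\le1$. An example is identified with the vector $z=yK(\mathbf x,\cdot)$ of the unit ball, and its loss is $\ell_f(z)=V(1-\langle f,z\rangle)$.
- $P$ is the distribution of $z$, $Z$ is an i.i.d. sample of size $m$, and $P_m$ is its empirical measure. We write $\mathrm{co}(Z)$ for the convex hull of $Z\cup\{0\}$.
- For a distribution $Q$, the mean loss is $Q\ell_f$. In problem (1), $f$ is *admissible* if $\|f\|\le A$, and $J_Q(f)=Q\ell_f$. In problem (2), every $f$ is admissible, and $J_Q(f)=Q\ell_f+\lambda\|f\|^2$.
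- The *excess* of $f$ is $\Delta_Q(f)=J_Q(f)-\min J_Q$. The minimum is over admissible functions, and is attained by weak compactness.
- Positive constants $c,C$ depend only on $\sigma$ and on $A$ or $\lambda$. The symbol $\asymp$ means equality up to such constants. We assume throughout that $m$ exceeds such a constant.

A *learning rule* maps the sample to an admissible $\hat f$, possibly using randomness. Its *rate* is the supremum of $E\Delta_P(\hat f)$ over kernels and distributions. The *optimal rate* is the infimum of the rates of all rules.

**Theorem 1.1 (Evgeniou and Pontil [12]).** *The $V_\gamma$ dimension of $\{\ell_f:\|f\|\le A\}$ is $O(A^2\gamma^{-2/\sigma})$.*

The corresponding uniform bound is
$$E\sup_{\|f\|\le A}|P\ell_f-P_m\ell_f|\le Cm^{-\sigma/2}.\tag{3}$$
This form follows from the Rademacher bound for Lipschitz losses [4]. Indeed, $V$ is within $t^\sigma$ of the $t^{\sigma-1}$-Lipschitz function $\min(V(x),t^{\sigma-1}x_+)$, and one takes $t=m^{-1/2}$.

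We will prove the following rates, all with matching upper and lower bounds.

| | rate of the machine | optimal rate |
|---|---|---|
| problem (1) | $m^{-\sigma/2}$ | $m^{-\sigma}+\big((\log m)^{\sigma/2}/m\big)^{1/(3-\sigma)}$ |
| problem (2) | $m^{-\min(\sigma,1/2)}$ | $m^{-1/2}$ |

We need two known covering estimates.

**Theorem 1.2.** *Let $Q$ be the empirical measure of a list $W$ of $2m$ points of the unit ball. Let $1\le k\le m$ and $L_k=\log(em/k)$.*

*(i) (Dual Sudakov inequality [19].) A ball of radius $\rho$ in $\mathcal H$ is a union of $e^{Ck}$ sets, on each of which*
$$\|\langle f-f',\cdot\rangle\|_{L_2(Q)}\le C\rho/\sqrt k,\qquad \|\langle f-f',\cdot\rangle\|_{L_\infty(Q)}\le C\rho\sqrt{(\log m)/k}.$$

*(ii) (Maurey; see [8].) The set $\mathrm{co}(W)$ is covered by $e^{Ck}$ balls of radius $C\sqrt{L_k/k}$. By (i), it is therefore a union of $e^{Ck}$ sets on which $\|\langle f-f',\cdot\rangle\|_{L_2(Q)}\le C\sqrt{L_k}/k$.*

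## 2 Main results

Put
$$\delta=\delta_m=\left(\frac{(\log m)^{\sigma/2}}{m}\right)^{1/(3-\sigma)},\qquad \epsilon_m=m^{-\sigma}+\delta_m.$$

**Theorem 2.1.** *Let $A>1$. For problem (1):*

*(a) The machine has rate $\asymp m^{-\sigma/2}$, however it chooses among its solutions.*

*(b) The optimal rate is $\asymp\epsilon_m$.*

*(c) For every distribution, $0\le\min J_P-E\min J_{P_m}\le C\epsilon_m$.*

The optimal exponent is $\min(\sigma,1/(3-\sigma))$. It always exceeds $\sigma/2$, and it changes form at $\sigma=(3-\sqrt5)/2$. For $\sigma=1/2$, the machine needs on the order of $\epsilon^{-4}$ examples to reach excess $\epsilon$, whereas the optimal rule needs $\epsilon^{-5/2}\log^{1/4}(1/\epsilon)$.

### Proof of the upper bounds

The upper bound in (a) follows from (3). For (b) and (c), the idea is that dilating $f$ removes small slacks at a small cost. As a result, the nearly optimal functions form a much smaller class than the whole ball.

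Put $\ell_{f,s}(z)=V(1-s-\langle f,z\rangle)$. Then $\ell_{f/(1-s)}=(1-s)^{-\sigma}\ell_{f,s}$. Hence, for $0\le s\le1/2$ and $\|f\|\le C$,
$$\ell_{f,s}\le\ell_{f/(1-s)}\le\ell_{f,s}+Cs.\tag{4}$$
Put also $\mu_{g,s}=\ell_{g,s}-\ell_{g,2s}$, which takes values in $[0,s^\sigma]$. For $x,r>0$, concavity gives
$$\sigma x^{\sigma-1}\min(x,r)\le V(x)-V(x-r)\le x^{\sigma-1}\min(x,r).$$
Take $x=1-s-\langle g,z\rangle$ and $u=\langle f-g,z\rangle$, so that $\ell_f(z)=V(x-(u-s))$. We obtain
$$(\ell_{g,s}-\ell_f)_+\le\frac{u}{\sigma s}\,\mathbf 1\{u>s\}\,\mu_{g,s}.\tag{5}$$

The *center* of a nonempty closed convex set is its point $g$ of least norm. Every $f$ in the set satisfies
$$\langle f-g,g\rangle\ge0,\qquad\|f-g\|^2\le\|f\|^2-\|g\|^2.\tag{6}$$

**Lemma 2.1.** *Let $Q$ be finitely supported, let $s,t>0$, and let $S$ be a closed convex set with center $g_0$. There is a family of at most $e^{Ct/s^2}$ closed convex subsets of $S$ with the following property. Every $f\in S$ with $\|f\|^2\le\|g_0\|^2+t$ lies in a member of the family whose center $g$ satisfies*
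$$Q(\ell_{g,s}-\ell_f)_+\le\tfrac14\,Q\mu_{g,s}.\tag{7}$$

*Proof.* We cut $S$ by halfspaces containing $f$ until (7) holds. Suppose it fails at the current center $g$. By (5), $Q\mu_{g,s}>0$, and the operator $\Sigma=Q[\mu_{g,s}\,z\otimes z]/Q\mu_{g,s}$ satisfies
$$\langle f-g,\Sigma(f-g)\rangle>\eta^2:=\sigma s^2/4.$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, and let $\Pi_j$ be the projection on the first $j$ eigenvectors. Then
$$\Sigma=\sum_j(\lambda_j-\lambda_{j+1})\Pi_j,\qquad\sum_jj(\lambda_j-\lambda_{j+1})=\operatorname{tr}\Sigma\le1.$$
So $\|\Pi_j(f-g)\|^2\ge j\eta^2$ for some $j\ge1$.

Fix a $1/2$-net of the unit sphere of the range of $\Pi_j$, with at most $5^j$ points, depending only on $g$ and $j$. Some point $v$ of the net has $\langle f-g,v\rangle\ge\eta\sqrt j/2$. Intersect the current set with the halfspace defined by this inequality. By (6), the squared norm of the center increases by at least $j\eta^2/4$.

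Since $f$ stays in the set, the process stops, and the integers $j$ it used sum to at most $4t/\eta^2$. The final set is determined by the sequence of pairs $(j,v)$. At most $2^{n-1}5^n$ sequences have sum $n\ge1$, so there are at most $10^{4t/\eta^2}$ final sets. $\square$

For $s\le1/4$ and $\|f\|\le C$, the identity $|x|=2x_+-x$, together with (7) and (4), gives
$$Q|\ell_f-\ell_{g,s}|\le Q\ell_f-Q\ell_{g,2s}\le Q\ell_f-Q\ell_{g/(1-2s)}+Cs.\tag{8}$$

From now on $Z'$ is an independent copy of $Z$, and $Q$ is the empirical measure of the double sample $Z\cup Z'$. Sums over $k$ run over powers of two in $[1,m]$. The next lemma applies to both problems.

**Lemma 2.2.** *Let $\mathcal F$ be a set of admissible functions of norm at most $C$. It may depend on $Q$ and on randomness independent of $Z,Z'$. Suppose that, for every $r\ge\epsilon$ and every $k$, the set $\{f\in\mathcal F:\Delta_Q(f)\le r\}$ is a union of $e^{Ck}$ sets on which $\|\ell_f-\ell_{f'}\|_{L_2(Q)}\le\rho_k(r)$, where*
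$$m^{-1/2}\Big(1+\sum_k\sqrt k\,\rho_k(r)\Big)\le C\sqrt{r\epsilon}.\tag{9}$$
*Then*
$$E\sup_{f\in\mathcal F}\Big[(Q-P_m)\ell_f-\tfrac12\Delta_Q(f)\Big]\le C\epsilon.\tag{10}$$
*If moreover $\hat f\in\mathcal F$ is independent of $Z'$ and $EJ_{P_m}(\hat f)\le E\min J_Q+C\epsilon$, then $E\Delta_P(\hat f)\le C\epsilon$.*

*Proof.* Condition on the extra randomness and on the unordered pairs $\{z_i,z_i'\}$. Then $X_f=(Q-P_m)\ell_f$ is a Rademacher process. Its increments are subgaussian with parameter $Cm^{-1/2}\|\ell_f-\ell_{f'}\|_{L_2(Q)}$.

Chain through representatives of the given covers. There are $e^{Ck}$ links between levels $k$ and $2k$, and the largest has $L_4$ norm at most $C\sqrt{k/m}\,(\rho_k+\rho_{2k})$. After the last level, use $|X_f-X_{f'}|\le\|\ell_f-\ell_{f'}\|_{L_2(Q)}$. By (9), the supremum of $|X_f|$ over $\Delta_Q(f)\le r$ has $L_4$ norm at most $C\sqrt{r\epsilon}$.

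Let $Y=\sup_f|X_f|/(\epsilon+\Delta_Q(f))^{3/4}$. Summing over $r=2^j\epsilon$ gives $\|Y\|_4\le C\epsilon^{1/4}$. Young's inequality gives $X_f\le\frac12(\epsilon+\Delta_Q(f))+CY^4$, which proves (10).

For the last statement, the assumption on $\hat f$ reads $E\Delta_Q(\hat f)\le EX_{\hat f}+C\epsilon$. With (10), this gives $EX_{\hat f}\le C\epsilon$. Finally, $EJ_P(\hat f)=EJ_{P_m}(\hat f)+2EX_{\hat f}$ and $E\min J_Q\le\min J_P$. $\square$

We also use a property of projections. Let $h$ be the projection of $f$ on the closed convex set $\mathbb Rg+\Lambda\,\mathrm{co}(Z)$, where $\Lambda>0$, and put $s=\langle f-h,h\rangle/\Lambda$. The inequality $\langle f-h,v-h\rangle\le0$, applied to $v=0$ and to $v=\Lambda z_i$, gives
$$s\ge0,\qquad\ell_{h,s}\le\ell_f\ \text{ on }Z,\qquad\|f\|^2=\|h\|^2+2\Lambda s+\|f-h\|^2.\tag{11}$$

For a finite set $\mathcal C\subset\mathcal H$, define
$$\mathcal F(\mathcal C,Z)=\{f:\|f\|\le A\}\cap\bigcup_{g\in\mathcal C}\big(\mathbb Rg+2A^2\,\mathrm{co}(Z)\big).$$

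**Lemma 2.3.** *Consider problem (1).*

*(i) If $\log|\mathcal C|\le C\delta^{-2}$, then $\mathcal F(\mathcal C,Z\cup Z')$ satisfies (9) with $\epsilon=\epsilon_m$.*

*(ii) Suppose $\|f\|\le A$, $g\in\mathcal C$, $\langle f-g,g\rangle\ge0$ and $\|g\|>A(1-2\delta)$. Then some $f'\in\mathcal F(\mathcal C,Z)$ has $\ell_{f'}\le\ell_f+C\delta$ on $Z$.*

*Proof.* (i) We first partition the set of all admissible $f$ with $\Delta_Q(f)\le r$. Let $s_i=2^{-i-2}k^{-1/2}$. Apply Lemma 2.1 with $S=\mathcal H$, $t=A^2$ and $s=s_0$, and assign each $f$ to a set for which (7) holds. This gives $e^{Ck}$ parts. A part obtained at scale $s_i$, with center $g$, is treated as follows.

- If $\|g\|\le A(1-2s_i)$, stop. The function $g/(1-2s_i)$ is admissible, so (8) gives $Q|\ell_f-\ell_{g,s_i}|\le r+Ck^{-1/2}$ throughout the part.
- Otherwise, $\|f\|^2-\|g\|^2\le4A^2s_i$ throughout the part. If $s_i\le1/k$, stop; by (6), the part has diameter at most $C/\sqrt k$. If $s_i>1/k$, apply Lemma 2.1 to its convex set with $t=4A^2s_i$ and $s=s_{i+1}$. This splits the part into $e^{C/s_i}$ parts.

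The sum of $1/s_i$ over $s_i>1/k$ is at most $2k$, so we end with $e^{Ck}$ parts. Refine them by Theorem 1.2(i). For parts of the first kind, use the $L_\infty$ estimate and $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$. For the others, use the $L_2$ estimate and Jensen's inequality. This gives
$$\rho_k(r)^2\le C(r+k^{-1/2})\Big(\frac{\log m}k\Big)^{\sigma/2}+Ck^{-2\sigma}.$$
We use this bound for $k\le\delta^{-2}$.

For larger $k$, specify $g\in\mathcal C$, specify the component in $\mathbb Rg$ to accuracy $1/k$, and apply Theorem 1.2(ii). This gives $\rho_k(r)\le C(\sqrt{L_k}/k)^\sigma$.

Since $(\log m)^{\sigma/2}/m=\delta^{3-\sigma}$, the left side of (9) is at most
$$C\Big(\sqrt{r\delta}+\delta+m^{-1/2}\sum_kk^{1/2-\sigma}L_k^{\sigma/2}\Big).$$
The last term is $O(m^{-\sigma})$ if $\sigma<1/2$. Otherwise it is $O(m^{-1/2}\log^2m)=O(\delta)$. This proves (i).

(ii) Use (11) with $\Lambda=A^2$. Since $f-h\perp g$, we have $\langle h,g\rangle\ge\|g\|^2$, and so $\|h\|\ge\|g\|$. It follows that $s\le2\delta$. Also $\|h\|^2\le A^2(1-2s)\le A^2(1-s)^2$. Take $f'=h/(1-s)$ and apply (4). $\square$

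**The optimal value.** We now prove (c). Let $\mathcal C$ be the set of centers given by Lemma 2.1 for $Q$, with $S=\mathcal H$, $t=A^2$ and $s=\delta$. We claim that for every admissible $f$ there is $f'\in\mathcal F(\mathcal C,Z\cup Z')$ with
$$P_m\ell_{f'}\le P_m\ell_f+\tfrac12\Delta_Q(f')+C\delta.$$
Let $g$ be the center assigned to $f$. If $\|g\|>A(1-2\delta)$, use Lemma 2.3(ii). Otherwise take $f'=g/(1-\delta)$. Then (4) gives $Q\mu_{g,\delta}\le\Delta_Q(f')+C\delta$, and the claim follows from (7) and $P_m\le2Q$.

The claim can be rewritten as
$$\min J_Q-P_m\ell_f\le(Q-P_m)\ell_{f'}-\tfrac12\Delta_Q(f')+C\delta.$$
Put $a_m=E\min J_{P_m}\le\min J_P$. By (10), $a_{2m}-a_m\le C\epsilon_m$. By (3), $a_m\to\min J_P$. Summing over the sample sizes $m,2m,4m,\dots$ proves (c).

**The learning rule.** The rule uses two samples of size $m$, which affects only constants. From the first it builds a set $\mathcal C$. It then minimizes $P_m\ell_f$ over $\mathcal F(\mathcal C,Z)$, where $Z$ is the second sample.

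Let $N_0=A^2/\delta^2$ and $N=\lceil9N_0/\sigma\rceil$. Attach an independent uniform $U\in[0,1]$ to each point of the first sample. For each sequence $(j_1,\dots,j_N)$ of nonnegative integers with sum at most $N$, make the following run.

1. Start with $S=\mathcal H$. Let $g$ always denote the center of the current $S$.
2. Read the first sample in order. *Accept* a point $z$ if $U<\mu_{g,\delta}(z)/\delta^\sigma$.
3. At the $n$-th acceptance, if $j_n\ge1$, intersect $S$ with $\{f:\langle f-g,z\rangle\ge j_n\delta\}$.
4. Stop after $N$ acceptances or at the end of the sample. Discard the run if $S$ becomes empty.

Let $\mathcal C$ be the set of final centers. Then $|\mathcal C|\le4^N$.

Let $f^*$ minimize $J_P$, and put $e(g)=P(\ell_{g,\delta}-\ell_{f^*})_+$. Consider the run which, on accepting $z$, uses $j=\lfloor\langle f^*-g,z\rangle_+/\delta\rfloor$, with no limit on the number of acceptances. It keeps $f^*$ in $S$. Call a center of this run *good* if $\|g\|>A(1-2\delta)$ or $e(g)\le C_1\delta$, where $C_1$ is a large constant. Stop the run at the first good center.

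Let $I_i$ indicate acceptance at step $i$. Let $G_i$ be the integer used at that step, with $G_i=0$ if the point is rejected. Set both to zero after stopping. By (6),
$$\sum_iG_i\le\sum_iG_i^2\le N_0.$$
If $g$ is not good, then $g/(1-2\delta)$ is admissible, so $P\mu_{g,\delta}\le e(g)+C\delta\le2e(g)$. Write $E_i$ for expectation given the past. Before stopping, (5) gives
$$E_iG_i\ge\frac{\sigma e(g)}{2\delta^\sigma}\ge\max\Big(\frac\sigma4E_iI_i,\ \frac{\sigma C_1}2\delta^{1-\sigma}\Big).\tag{12}$$

The martingale sums $\sum(G_i-E_iG_i)$ and $\sum(I_i-E_iI_i)$ therefore have second moments at most $N_0$ and $4N_0/\sigma$. By Chebyshev's inequality, with probability at least $1-C\delta^2$ both are at most $N_0$ in absolute value. On this event, $\sum E_iG_i\le2N_0$ and $\sum I_i\le N$.

Since $m\delta^{3-\sigma}\ge1$, (12) shows that on this event a good center is reached, provided $C_1>4A^2/\sigma$. Padding the sequence of integers with zeros shows that this center belongs to $\mathcal C$.

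If the good center has $\|g\|>A(1-2\delta)$, apply Lemma 2.3(ii) to $f^*$. Otherwise $g/(1-\delta)$ belongs to $\mathcal F(\mathcal C,Z)$, is independent of $Z$, and has excess at most $C\delta$. The loss is bounded, so the exceptional event costs $O(\delta^2)$. Using (c), the output $\hat f$ satisfies
$$EP_m\ell_{\hat f}\le\min J_P+C\delta\le E\min J_Q+C\epsilon_m.$$
Lemmas 2.2 and 2.3(i) now give $E\Delta_P(\hat f)\le C\epsilon_m$.

### Proof of the lower bounds

We use the linear kernel on a Euclidean unit ball, with orthonormal basis $e_0,e_1,\dots$, and write $f_j=\langle f,e_j\rangle$. Any distribution of $z$ on this ball is obtained by taking $y$ to be a random sign and $\mathbf x=yz$. Put $d=2m$.

**The term $m^{-\sigma}$ in (b).** Let $b^2=1-A^{-2}$ and $a^2=A^{-2}-b^2/d$. Draw $\tau\in\{\pm1\}^d$ uniformly. Let $z=ae_0+b\tau_je_j$, with $j$ uniform in $\{1,\dots,d\}$. The function $A^2E[z\mid\tau]$ has norm $A$ and zero loss.

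Every admissible $f$ has $af_0\le aA\le1-(A^2-1)/(2d)$. At least half of the indices are unseen. For each of them, $\tau_j\hat f_j\le0$ with conditional probability at least $1/2$. Hence every rule has expected excess at least $\frac14\big((A^2-1)/(2d)\big)^\sigma$.

**Fixing the scale.** In the next two constructions we choose $a\in(1/A,1)$, put mass $1/2$ on $ae_0$ and mass $1/4$ on $-ae_0$, and write $p=af_0$. The function
$$B(t)=V(1-t)+V(1+t)$$
has minimum $2^\sigma$, attained exactly at $t=\pm1$. The two points contribute $F(p)=\frac14B(p)+\frac14V(1-p)$ to the expected loss, and
$$F(p)-F(1)\ge c_1|p-1|\qquad\text{for }|p|\le A.\tag{13}$$

**The lower bound in (a).** Let $b^2=1-a^2$, and fix $\eta\in(0,1)$ with $a^{-2}+2\eta^2/b^2\le A^2$. Put mass $1/(8d)$ on each point $ae_0-be_j$, $1\le j\le d$, and mass $1/8$ on
$$z_*=(1-\eta)ae_0+bd^{-1/2}\sum_{j=1}^de_j.$$
With probability tending to one, $z_*$ and $-ae_0$ both occur in the sample, and $ae_0$ occurs more often than $-ae_0$. The empirical loss on $\pm ae_0$ is then minimized only at $p=1$.

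Take $p=1$ and $bf_j=2\eta/\sqrt d$ on $m$ unseen indices, with the other coordinates zero. This function is admissible and has zero loss at all other sample points. Hence *every* solution of (1) has $p=1$ and zero loss at $z_*$.

For such a solution, the numbers $t_j=b\sqrt d\,(f_j)_+$ have mean at least $\eta$ and mean square at most $A^2$. By the Paley–Zygmund inequality, a constant fraction of them are at least $\eta/2$. The loss at $ae_0-be_j$ is $(t_j/\sqrt d)^\sigma$, so $J_P(f)\ge F(1)+cm^{-\sigma/2}$.

On the other hand, the function with $p=1+\eta/\sqrt d$ and $bf_j=\eta/\sqrt d$ for all $j\ge1$ is admissible. Its expected loss is $F(1)+O(m^{-1/2})$. This proves (a).

**The term $\delta$ in (b).** We will force the learner to choose, in each of many blocks of coordinates, a word of an error correcting code. All words but one will carry a penalty, and the sample will not reveal the exception.

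*The code.* Let $L$ be the largest even integer not exceeding $\frac{1-\sigma}4\log_2m$. Put $M=L/2$ and $\nu=1/200$, and fix an integer $q$ with $(1-\nu/2)^q\le1/4$. A *check* is a $q$-tuple $I$ of indices in $\{1,\dots,L\}$. A word $x\in\{\pm1\}^L$ violates it if the product of the entries of $x_I$ is $-1$.

Choose $M$ checks uniformly and independently. A word with between $\nu L/4$ and $\nu L$ negative entries violates each check with probability at least $3/8$. By Hoeffding's inequality, it violates at most $M/8$ checks with probability at most $e^{-L/16}$. A Hamming ball of radius $\nu L$ contains at most $(e/\nu)^{\nu L}\le e^{L/30}$ words. So we can fix checks for which every such word violates more than $M/8$.

Call a word *almost valid* if it violates at most $M/16$ checks. The coordinatewise product of two almost valid words violates at most $M/8$. Their Hamming distance is therefore less than $\nu L/4$ or greater than $\nu L$.

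At least $2^{L/2}$ words violate no check. Choose greedily among them a set $\mathcal X_0$ with pairwise distances greater than $\nu L$ and $|\mathcal X_0|\ge e^{L/4}$. Extend it to a maximal set $\mathcal X$ of almost valid words with pairwise distances greater than $\nu L$. Every almost valid word is then within distance $\nu L/4$ of $\mathcal X$.

*A loss that enforces the code.* For $u\in\mathbb R^L$ and $v\in\mathbb R^q$, let
$$G(u)=\sum_{i=1}^LB(u_i)+\sum_{\text{checks }I}\psi(u_I),\qquad \psi(v)=\sum_{i=1}^qB(v_i)+\sum_{\substack{x\in\{\pm1\}^q\\x_1\cdots x_q=-1}}V(\langle v,x\rangle-q+1).$$
The minimum of $G$ is $G_0=(L+qM)2^\sigma$, and it is attained on $\mathcal X_0$. We claim that for each constant $D$ there is $c_2>0$ such that
$$\|u\|^2\le DL,\quad G(u)\le G_0+c_2L\quad\Longrightarrow\quad\langle u,x\rangle\ge(1-\nu)L\ \text{ for some }x\in\mathcal X.\tag{14}$$

Let $\bar x\in\{\pm1\}^L$ be the sign vector of $u$. For $\zeta>0$, put
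$$\omega(\zeta)=\inf\{B(t)-2^\sigma:\big||t|-1\big|\ge\zeta\}>0.$$
Each check violated by $\bar x$ contributes at least $\min(\omega(1/(2q)),2^{-\sigma})$ to $G(u)-G_0$. So $\bar x$ is almost valid if $c_2$ is small.

At most $c_2L/\omega(\nu/4)$ coordinates have $|u_i-\bar x_i|\ge\nu/4$. Since $\|u-\bar x\|^2\le(D+1)L$, the Cauchy–Schwarz inequality gives $\|u-\bar x\|_1\le\nu L/2$ if $c_2$ is small. Taking $x\in\mathcal X$ within distance $\nu L/4$ of $\bar x$ proves (14).

*The distribution.* Fix $b>0$ with $a^2+q^2b^2<1$. Besides $e_0$, take
$$n=\big\lfloor b^2(A^2-a^{-2})/(L\delta^2)\big\rfloor$$
orthogonal blocks of dimension $L$. Write the component of $f$ in block $j$ as $\delta u^j/b$. For $v$ in that block, the point $z(\beta,v)=(1-\beta\delta)ae_0+bv$ has loss
$$\delta^\sigma\,V\Big(\beta-\langle u^j,v\rangle+(1-\beta\delta)\frac{1-p}\delta\Big).\tag{15}$$
Draw $\tau_1,\dots,\tau_n$ independently and uniformly from $\mathcal X_0$. Place the following masses in block $j$, where $\kappa$ is a small constant.

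- The function $G$ is a sum of at most $CL$ terms $V(\beta-\langle u,v\rangle)$ with $|\beta|,\|v\|\le q$. For each term, put mass $\kappa\delta^{1-\sigma}/(nL)$ on $z(\beta,v)$.
- For each $x\in\mathcal X\setminus\{\tau_j\}$, put mass $L/(8m)$ on the *penalty point* $z\big(-(1-2\nu)\sqrt L,\,-x/\sqrt L\big)$.

These points lie in the unit ball. Their total mass over all blocks is $O(\delta^{1-\sigma}+2^L\delta^{-2}/m)=o(1)$, and it does not depend on $\tau$. Keep the masses on $\pm ae_0$ and put the remainder on $z=0$.

Let $f_\tau$ have $p=1$ and $u^j=\tau_j$ for all $j$. It is admissible, minimizes $G$ in every block, and has zero loss at all penalty points.

*What the sample reveals.* Given the sample, $\tau_j$ is uniform on those words of $\mathcal X_0$ whose penalty point in block $j$ was not seen. Each penalty point is unseen with probability at least $e^{-L/8}/2$. Multinomial counts are negatively associated [16], so the probability that only one candidate remains in a given block is at most $\exp(-ce^{L/8})$. Since $e^{L/8}$ grows as a power of $m$, with probability at least $1/2$ every block retains two or more candidates.

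*The excess.* Fix such a sample and any admissible output $f$. We bound the conditional expectation of $J_P(f)-J_P(f_\tau)$ from below. Let $\eta\le1$ be a small constant.

If $|p-1|\ge\eta\delta$, then (13) shows that the difference is at least $c_1\eta\delta-C\kappa\delta$.

Suppose that $|p-1|<\eta\delta$. The last term inside $V$ in (15) is then at most $2\eta$ in absolute value. So the points representing $G$ contribute at least
$$\frac{\kappa\delta}{nL}\sum_j\big(G(u^j)-G_0\big)-C\kappa\delta\eta^\sigma$$
to the difference. Since $\|f\|\le A$, at least half of the blocks have $\|u^j\|^2\le DL$, for a suitable constant $D$.

In each such block, either $G(u^j)-G_0>c_2L$, or (14) provides a word $x$. In the second case, $x\ne\tau_j$ with conditional probability at least $1/2$. The expected contribution of its penalty point is then at least
$$\frac L{16m}\Big(\frac{\delta\nu\sqrt L}2\Big)^\sigma\ge cL\delta^3\ge\frac{c_3\delta}n.$$
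For $\kappa\le c_3/c_2$, the total is at least $\kappa\delta(c_2/2-C\eta^\sigma)$.

Choose first $\eta$ and then $\kappa$ small. In both cases the conditional expected excess is at least $c\delta$. Averaging over the sample and $\tau$ completes the proof of Theorem 2.1. $\square$

### The penalized machine

In problem (2) dilation is always allowed, and the rates improve.

**Theorem 2.2.** *Let $0<\lambda<1/8$. For problem (2):*

*(a) The machine has rate $\asymp m^{-\min(\sigma,1/2)}$, however it chooses among its solutions.*

*(b) The optimal rate is $\asymp m^{-1/2}$. It is attained by a rule whose output is a linear combination of at most $\lceil\sqrt m\rceil$ examples.*

*The upper bounds hold for every $\lambda>0$.*

**Proof.** We begin by locating the solutions. By (4), there is a constant $C_2$ such that, whenever $\|h\|^2\le2/\lambda$ and $0\le s\le1/2$,
$$J_{P_m}(h/(1-s))\le P_m\ell_{h,s}+\lambda\|h\|^2+C_2s.\tag{16}$$
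Put $\Lambda=\max(2,C_2)/\lambda$. A solution $\hat f$ of (2) has $\|\hat f\|^2\le1/\lambda$. Apply (11) to it with $g=0$. Then $s\le1/2$, and (16) gives
$$J_{P_m}(h/(1-s))\le J_{P_m}(\hat f)-\lambda\|\hat f-h\|^2.$$
Hence $\hat f=h\in\Lambda\,\mathrm{co}(Z)$.

Next we cover the set $\{f:\|f\|\le2\Lambda,\ \Delta_Q(f)\le r\}$. For problem (2), inequality (8) gives
$$Q|\ell_f-\ell_{g,s}|+\lambda(\|f\|^2-\|g\|^2)\le r+Cs.$$
Apply Lemma 2.1 successively at the scales $s_i=2^{-i-2}$, starting from $S=\mathcal H$ and stopping once $s_i\le r+1/k$. At each refinement we may take $t=Cs_i$. We obtain $e^{Ck}$ parts, on each of which both $Q|\ell_f-\ell_{f'}|$ and $\|f-f'\|^2$ are at most $C(r+1/k)$.

Put $\alpha=\sigma/(2-\sigma)\in(0,1)$. Hölder's inequality gives
$$Q(\ell_f-\ell_{f'})^2\le\big(Q|\ell_f-\ell_{f'}|\big)^{1-\alpha}\big(Q\langle f-f',z\rangle^2\big)^\alpha.$$
Refining the parts by Theorem 1.2(i), we may therefore take
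$$\rho_k(r)^2\le C(r+1/k)\,k^{-\alpha}.\tag{17}$$
Inside $\Lambda\,\mathrm{co}(Z\cup Z')$, Theorem 1.2(ii) also allows
$$\rho_k(r)^2\le C(r+1/k)^{1-\alpha}(L_k/k^2)^\alpha.\tag{18}$$

*Upper bound in (a).* Let $\epsilon=m^{-\min(\sigma,1/2)}$ and $r\ge\epsilon$. By (17), the terms with $k\le\sqrt m$ contribute $O(\sqrt{r\epsilon})$ to (9). For the other terms $1/k\le r$, and by (18) they contribute at most
$$Cr^{(1-\alpha)/2}\max\big(m^{-\alpha},m^{-1/2}\log^2m\big)\le Cr^{(1-\alpha)/2}\epsilon^{(1+\alpha)/2}\le C\sqrt{r\epsilon}.$$
Here we used $\sigma(1+\alpha)/2=\alpha$. Since $J_Q$ is the average of the objectives of the two samples, $E\min J_{P_m}\le E\min J_Q$. So Lemma 2.2 applies with $\mathcal F=\Lambda\,\mathrm{co}(Z\cup Z')$.

*Upper bound in (b).* Let $N=\lceil\sqrt m\rceil$. Let $\mathcal G(Z)$ consist of the functions $h/(1-s)$, where $h$ is an average of $N$ elements of $\Lambda(Z\cup\{0\})$, with repetitions allowed, and $s\in[0,1/2]$ is a multiple of $1/N$. The rule minimizes $J_{P_m}$ over $\mathcal G(Z)$.

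Let $h$ be the average of this kind closest to a solution $\hat f$ of (2). Replacing one of its terms by $v\in\Lambda(Z\cup\{0\})$ cannot reduce the distance. Averaging over the choice of term gives
$$\langle\hat f-h,v-h\rangle\le2\Lambda^2/N.$$
Let $s$ be the number $\langle\hat f-h,h\rangle/\Lambda+2\Lambda/N$, rounded up to a multiple of $1/N$. As in (11),
$$s\ge0,\qquad\ell_{h,s}\le\ell_{\hat f}\ \text{ on }Z,\qquad\|h\|^2+2\Lambda s\le\|\hat f\|^2+C/N.$$
So (16) applies, and $\min_{\mathcal G(Z)}J_{P_m}\le\min J_{P_m}+C/N$.

We have $\log|\mathcal G(Z\cup Z')|\le CN\log m$. For this class, take $\rho_k=0$ when $k\ge N\log m$, and use (17) otherwise. The left side of (9) is at most
$$Cm^{-1/2}\Big(1+\sqrt{r(N\log m)^{1-\alpha}}\Big).$$
Thus Lemma 2.2 applies with $\epsilon=m^{-1/2}$.

*Lower bound in (b).* In dimension one, let $z=1$ with probability $\pi$ and $z=0$ otherwise. With $\xi=1-f$,
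$$J_P(f)-J_P(1)=\pi V(\xi)-\lambda\xi(2-\xi).$$
Let $\pi_0=\lambda\max_{0\le\xi\le2}\xi^{1-\sigma}(2-\xi)\in(0,1/2)$, with the maximum attained at $\xi_0>0$. For $\pi=\pi_0$, the displayed expression is nonnegative and vanishes at $0$ and $\xi_0$.

The excesses of any $f$ under $\pi_0+t$ and $\pi_0-t$ are therefore at least $tV(\xi)$ and $t(\xi_0^\sigma-V(\xi))$. Their sum is at least $t\xi_0^\sigma$. For $t=c/\sqrt m$, the two laws of the sample have total variation distance at most $1/2$. So every rule has rate at least $cm^{-1/2}$.

*Lower bound in (a).* It remains to obtain the term $m^{-\sigma}$. Let $z=(e_0+e_j)/\sqrt2$, with $j$ uniform in $\{1,\dots,2m\}$. If $n\le m$ distinct indices are seen, the function
$$\frac{\sqrt2}{n+1}\Big(ne_0+\sum_{j\text{ seen}}e_j\Big)$$
has zero empirical loss and squared norm $2n/(n+1)$.

Hence, for every solution $\hat f$, the number $p=\hat f_0/\sqrt2$ satisfies $p^2\le m/(m+1)$. Also $\hat f_j=0$ for unseen $j$. Using $1-p^2\le2(1-p)^\sigma$, we get
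$$J_P(\hat f)-J_P(\sqrt2e_0)\ge\tfrac12(1-p)^\sigma-2\lambda(1-p^2)\ge\big(\tfrac12-4\lambda\big)(2m+2)^{-\sigma}.\qquad\square$$

## 3 Discussion

The closest earlier work is [12], which combines Theorem 1.1 with the uniform convergence theorem of [1]. Bounds of that type have since been sharpened, through Rademacher averages [4] and recently in terms of the fat-shattering dimension [2]. To our knowledge, (3) was the best available distribution independent guarantee for problems (1) and (2) with $\sigma<1$. Theorem 2.1(a) implies that (3) is tight. The other three rates therefore cannot be reached by any improvement of uniform convergence on the ball.

The tight margin bounds of [17] and [14] concern the misclassification error. Our results concern the objective that the machines are designed to minimize, and we claim no improvement of those bounds. The error analysis in [9] treats convex powers of the slack variables. For $\sigma=1$, problem (2) is strongly convex and has rate $O(1/m)$ [22]. Theorem 2.2 shows that the optimal rate jumps to $m^{-1/2}$ as soon as $\sigma<1$, and then does not depend on $\sigma$.

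It is known that empirical minimization can be suboptimal over large classes [6], and that learning is possible without uniform convergence [20]. Here a polynomial gap arises for a fixed margin loss on a Hilbert ball. Theorem 2.1(c) adds that the optimal *value* of machine (1) has bias $O(\epsilon_m)$ even when all its solutions have excess of order $m^{-\sigma/2}$.

Several ingredients of the proofs come from elsewhere.

- Lemma 2.2 is a standard chaining and localization argument; compare [3].
- Measuring progress by the least norm point of an intersection of halfspaces is the idea behind the online algorithm of [18].
- Enumerating the runs of an online learner appears in [5]. Building a finite class on one sample and selecting from it on another appears in [15].
- The sparse approximation in Theorem 2.2(b) is of Frank–Wolfe type [10].
- The separation of almost valid words is a familiar property of low density parity check and expander codes [13, 21].
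- Hiding one safe choice among unseen alternatives is the coupon collector argument used against proper learners in [7].

What we add is the use of dilation, through Lemma 2.1 and inequality (8), to control the nearly optimal losses, together with constructions showing that the resulting rates are exact.

Our constants depend on $\sigma$ and on $A$ or $\lambda$, and the hard margin case $\sigma=0$ is not covered. The optimal rules search exponentially large sets. We do not know the least amount of computation needed to attain their rates.
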